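\documentclass[reqno,12pt]{amsart}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp tail conditions for stochastic approximation]
{Sharp Tail Conditions for Moderate Deviations of a Stochastic
Approximation Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the real recursion $X_{n+1}=X_n+\frac{b}{n+1}[g(X_n)+U_{n+1}]$,
where $g$ has a bounded second derivative, lies in a sector around its stable
point $x^*$, and satisfies $bg'(x^*)\le-1$. We determine how far boundedness
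of the errors can be relaxed in the moderate deviation principle. Suppose that
the errors are i.i.d., centered and of finite positive variance, that the
scales are monotone, and that $bg(x)+\kappa x$ is bounded. We give a necessary
and sufficient condition for the principle. For $\kappa\ge1$ it is the
classical condition for partial sums. For $\kappa<1$ a second condition
appears. When $\kappa<1/2$, even Gaussian errors violate it from an explicit
power of $n$ onwards, and we find the nonconvex rate function that takes over.
For $\kappa<1$ we also characterize the exponential inequality by an integral
test. The sufficiency results hold for martingale differences with constant
conditional variance whose conditional tails are dominated by a square
integrable variable.
\end{abstract}

\keywords{Stochastic approximation; moderate deviation principle; exponential
inequality; unbounded martingale difference; lower bound.}
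\subjclass[2020]{62L20, 60F10}

\maketitle

\section{Introduction}

The method of Robbins and Monro \cite{RM} locates the zero $x^*$ of a function
$g$ whose values are observed with error. With steps proportional to $1/n$, it
produces the sequence
\begin{equation}\label{sa}
X_{n+1}=X_n+\frac{b}{n+1}\big[g(X_n)+U_{n+1}\big],\qquad X_0=x_0\in\rr,
\end{equation}
where $b>0$ and the errors $(U_n)_{n\ge1}$ are martingale differences with
respect to a filtration $(\FF_n)_{n\ge0}$. Write $\sigma^2$ for their
conditional variance, and put
$$
a=-bg'(x^*),\qquad v=\frac{b^2\sigma^2}{2a-1}\quad(a>1/2).
$$
Under standard assumptions, $\sqrt n(X_n-x^*)$ is asymptotically $N(0,v)$; see
Sacks \cite{Sa}. The moderate deviation problem asks for which
$b_n\to\infty$ the normal law still gives the logarithmic tail, that is,
\begin{equation}\label{md}
\lim_{n\to\infty}\frac1{b_n^2}\log\pp\big(\sqrt n\,|X_n-x^*|>rb_n\big)
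=-\frac{r^2}{2v}\qquad\text{for all }r>0.
\end{equation}

Miao and Dong \cite{MD} proved \eqref{md} for bounded i.i.d.\ errors. Shi, Yin
and Miao \cite{SYM} treated bounded martingale differences. They assume that
$g''$ is bounded and that $K_1|x-x^*|\le|g(x)|\le K_2|x-x^*|$. They obtain an
exponential inequality for $\pp(|X_n-x^*|\ge\eps)$ and, in an equivalent
normalization, the limit \eqref{md} for $a>1$ and $b_n=O(n^\vartheta)$ with
any $\vartheta<1/2$. Large deviations of stochastic approximations were
studied by Woodroofe \cite{W} and by Hult et al.\ \cite{HLNW}, among others.
For unbounded errors, concentration bounds are due to Frikha and Menozzi
\cite{FM} and, more recently, to Agrawal, Maguluri and Zubeldia \cite{AMZ}.

For sums of i.i.d.\ variables the exact substitute for boundedness is known. By
the work of Ledoux \cite{Le} and of Eichelsbacher and L\"owe \cite{EL}, for
regular scales it is
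\begin{equation}\label{ledoux}
\lim_{n\to\infty}\frac1{b_n^2}\log\Big[n\,\pp\big(|U_1|>\sqrt n\,b_n\big)\Big]
=-\infty .
\end{equation}
Djellout \cite{Dj} gave a sufficient condition of this type for martingales.
Since the linearization of \eqref{sa} is a sum with bounded weights when
$a\ge1$, one might expect \eqref{ledoux} to be the right condition for
\eqref{md} as well. It is not. Take standard normal errors, $b=1$ and
\begin{equation}\label{example}
g(x)=-\tfrac14x-\tfrac74\tanh x .
\end{equation}
Every hypothesis of \cite{SYM} holds except boundedness of the errors, and
\eqref{ledoux} holds at every scale. Yet we shall see that, for monotone
scales, \eqref{md} is true if and only if $b_n=o(n^{3/14})$.

The reason is that a few large errors at the start can send the process to a
region where the slope of $g$ is small, and the return from there is slow. In
this paper we measure this effect for an arbitrary error law of finite
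variance. We obtain two-sided bounds and an integral test for the exponential
inequality, and a necessary and sufficient condition for \eqref{md}. For
Gaussian errors we also find the rate function beyond the range of \eqref{md}.
The upper bounds concern martingale differences. The matching lower bounds
concern i.i.d.\ errors and functions $g$ within a bounded distance of a linear
function, and these functions turn out to be the worst cases in the class of
\cite{SYM}. To our knowledge, no such characterization of the error law was
known for \eqref{sa}.

Section 2 states the results and Section 3 proves them. The letters $c$ and $C$
stand for positive constants whose values may change from line to line.

\section{Main results}

The following conditions are in force throughout. Here $\sigma,K_1,K_2,K_3$ are
positive constants.
\begin{enumerate}[$(1)$]
\item For all $n\ge0$, $\ee[U_{n+1}|\FF_n]=0$ and
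$\ee[U_{n+1}^2|\FF_n]=\sigma^2$ a.s.
\item There is a random variable $\zeta\ge0$ with $\ee\zeta^2<\infty$ such
that, for all $n\ge0$ and $t\ge0$,
$$
\pp\big(|U_{n+1}|>t\,\big|\,\FF_n\big)\le Q(t):=\pp(\zeta>t)\quad\text{a.s.}
$$
\item The function $g$ is twice differentiable and $|g''|\le K_3$.
\item We have $g(x^*)=0$, $g'(x^*)<0$ and, for all $x\in\rr$,
$$
K_1|x-x^*|\le|g(x)|\le K_2|x-x^*| .
$$
\end{enumerate}
For bounded $\zeta$ these are the conditions of \cite{SYM}. By \emph{the
independent case} we mean that the $U_n$ are i.i.d., that $(\FF_n)$ is their
natural filtration, and that $\zeta=|U_1|$.

The slope of $g$ at infinity enters through two conditions. For $\kappa>0$,
they ask that for some $K_0\ge0$ and all $x$,
\begin{align}
b|g(x)|&\ge\kappa|x-x^*|-K_0, \tag{$G^-_\kappa$}\\
b|g(x)|&\le\kappa|x-x^*|+K_0. \tag{$G^+_\kappa$}
\end{align}
Condition (4) always gives $(G^-_\kappa)$ with $\kappa=bK_1$. Both conditions
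hold exactly when $bg(x)+\kappa x$ is bounded.

Put $H(t)=1-\log Q(t)\in[1,\infty]$. For $0<\kappa<1$ and $s\ge1$, define
\begin{equation}\label{T}
\nu=\frac{\kappa}{1-\kappa},\qquad
J(s)=\int_{\{t>0:\,H(t)\le s\}}\Big(\frac{t}{H(t)}\Big)^{\nu}dt,\qquad
T(s)=sJ(s)^{1/\nu}.
\end{equation}
Our first result says that, up to constants, $T(s)$ is the time for which an
event of probability $e^{-s}$ can keep the process away from $x^*$.

\begin{thm}\label{thm1}{\bf(Exponential inequality and its converse)}
Let $0<\kappa<1$ and $\eps>0$.
\begin{enumerate}[$(i)$]
\item Under $(G^-_\kappa)$, there are $c,C>0$ such that
$$
\pp(|X_n-x^*|\ge\eps)\le Ce^{-cs}
\qquad\text{whenever } s\ge1\text{ and }T(s)\le cn .
$$
\item In the independent case, under $(G^+_\kappa)$, there is $C>0$ such that
$$
\pp(|X_n-x^*|\ge\eps)\ge\tfrac12e^{-2s}
\qquad\text{whenever } 1\le s\le n\text{ and }T(s)\ge Cn .
$$
\item In the independent case, if $bg(x)+\kappa x$ is bounded, then
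$$
\limsup_{n\to\infty}\frac1n\log\pp(|X_n-x^*|\ge\eps)<0
\iff\int_0^\infty\Big(\frac{t}{H(t)}\Big)^{\kappa/(1-\kappa)}dt<\infty .
$$
\end{enumerate}
\end{thm}

\begin{rem}
For Gaussian errors and $\kappa<1/2$, part $(i)$ gives the speed $n^{2\kappa}$.
An upper bound with this speed appears in \cite[Theorem 2.2]{FM} under the
stronger assumption $bg'\le-\kappa$. Part $(ii)$ shows that the speed is exact
under $(G^+_\kappa)$, however large $a$ may be. For linear $g$, the theorem
concerns a weighted sum of independent variables, and it is close in spirit to
the two-sided estimates of Gluskin and Kwapie\'n \cite{GK} and Lata{\l}a
\cite{La}.
\end{rem}

We turn to moderate deviations. From now on $(b_n)$ is a positive sequence with
\begin{equation}\label{scale}
b_n\uparrow\infty,\qquad b_n/\sqrt n\downarrow0,
\end{equation}
and we put $m_n=n(b_n/\sqrt n)^{1/a}$. The two conditions on the errors are
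\begin{gather}
\lim_{n\to\infty}\frac1{b_n^2}\log\big[nQ(\sqrt n\,b_n)\big]=-\infty,
\tag{$L$}\\
\lim_{n\to\infty}\frac{T(Ab_n^2)}{m_n}=0\qquad\text{for every }A\ge1 .
\tag{$E_\kappa$}
\end{gather}

\begin{thm}\label{thm2}{\bf(Criterion for the moderate deviation principle)}
Assume $a\ge1$ and \eqref{scale}.
\begin{enumerate}[$(i)$]
\item Suppose that $(L)$ holds. Suppose also that either $(G^-_1)$ holds, or
$(G^-_\kappa)$ and $(E_\kappa)$ hold for some $\kappa\in(0,1)$. Then
$\sqrt n(X_n-x^*)/b_n$ satisfies the large deviation principle with speed
$b_n^2$ and rate function $x^2/(2v)$. In particular, \eqref{md} holds.
\item In the independent case, \eqref{md} implies $(L)$. It also implies
$(E_\kappa)$ for every $\kappa\in(0,1)$ such that $(G^+_\kappa)$ holds.
\end{enumerate}
Thus, in the independent case with $bg(x)+\kappa x$ bounded, \eqref{md} is
equivalent to $(L)$ if $\kappa\ge1$, and to $(L)$ and $(E_\kappa)$ together if
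$\kappa<1$.
\end{thm}

This identifies the i.i.d.\ errors that can replace bounded ones over the whole
class of functions considered in \cite{SYM}.

\begin{cor}\label{cor}
Consider the independent case. Fix $b,K_1,K_2$ and $a\ge1$ with
$bK_1\le a\le bK_2$, and put $\kappa=bK_1$. Let $\mathcal G$ be the class of
functions with $-bg'(x^*)=a$ that satisfy $(4)$ and, for some $K_3$, $(3)$.
\begin{enumerate}[$(i)$]
\item For a given sequence satisfying \eqref{scale}, the limit \eqref{md} holds
for all $g\in\mathcal G$ if and only if $(L)$ holds and, when $\kappa<1$,
$(E_\kappa)$ holds.
\item Let $\kappa<1$. The limit \eqref{md} holds for all $g\in\mathcal G$ and
all $b_n=n^\vartheta$, $0<\vartheta<1/2$, if and only if
$$
\ee\exp(|U_1|^\alpha)<\infty\qquad\text{for every }0<\alpha<\frac1{bK_1}.
$$
\end{enumerate}
\end{cor}

\begin{rem}\label{weibull}
Consider the independent case with $a\ge1$, $\kappa<1$ and $bg(x)+\kappa x$
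bounded. Suppose that $H(t)\asymp t^\alpha$ as $t\to\infty$ for some
$\alpha\ge1$, and put $\rho=\alpha\kappa$. Then $(L)$ always holds. By
\eqref{T}, $T(s)$ has order $s^{1/\rho}$, $s(\log s)^{\alpha-1}$ or $s$
according as $\rho<1$, $\rho=1$ or $\rho>1$. Theorems \ref{thm1} and
\ref{thm2} therefore give the following table.
$$
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|c|c}
 & -\log\pp(|X_n-x^*|\ge\eps) & \text{\eqref{md} holds if and only if}\\ \hline
\rho<1 & \asymp n^{\rho} &
 b_n=o\big(n^{\frac{\rho(2a-1)}{2(2a-\rho)}}\big)\\
\rho=1 & \asymp n(\log n)^{1-\alpha} &
 b_n=o\big(\sqrt n\,(\log n)^{-\frac{a(\alpha-1)}{2a-1}}\big)\\
\rho>1 & \ge cn & b_n=o(\sqrt n)
\end{array}
$$
In example \eqref{example} we have $a=2$ and $\rho=1/2$, whence the exponent
$3/14$.
\end{rem}

The last result describes what replaces \eqref{md} for Gaussian errors. Suppose
that $bg(x)+\kappa x$ is bounded, with $0<\kappa<1/2$, and set
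$$
\Phi(x)=x\exp\left(\int_0^x\Big(\frac{a}{-bg(x^*+u)}-\frac1u\Big)du\right).
$$
The integrand is bounded near $0$ by (3), and it equals
$(a/\kappa-1)/u+O(u^{-2})$ at infinity. Hence the limits
$c_\pm=\lim_{x\to\pm\infty}|\Phi(x)|/|x|^{a/\kappa}$ exist in $(0,\infty)$. Put
$$
\Psi(w)=\pm c_\pm|w|^{a/\kappa}\quad(\pm w\ge0),\qquad
v_\kappa=b^2\sigma^2\sum_{k=1}^\infty
\Big(\frac{\Gamma(k)}{\Gamma(k+1-\kappa)}\Big)^2<\infty .
$$
For Gaussian errors, $(E_\kappa)$ says that $m_n^\kappa/b_n\to\infty$.

\begin{thm}\label{thm3}{\bf(Deviations at and beyond the critical scale)}
Let the $U_n$ be i.i.d.\ $N(0,\sigma^2)$. Assume that $a\ge1$, that
$0<\kappa<1/2$, and that $bg(x)+\kappa x$ is bounded. Let $(b_n)$ satisfy
\eqref{scale} and $m_n^\kappa/b_n\to\lambda\in[0,\infty)$. Then
$\sqrt n(X_n-x^*)/b_n$ satisfies the large deviation principle with speed
$m_n^{2\kappa}$ and good rate function
$$
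I(x)=\inf\Big\{\frac{w^2}{2v_\kappa}+\frac{z^2}{2v}:\
\Psi(w)+\lambda z=x\Big\}.
$$
\end{thm}

\begin{rem}
The function $I$ vanishes only at $0$, and $I(x)\le C|x|^{2\kappa/a}$ with
$2\kappa/a<1$. Hence it is not convex. At the critical scale
$b_n=n^{\kappa(2a-1)/(2a-2\kappa)}$ we have $\lambda=1$, and the speed is
$b_n^2$. Expanding the square shows that in this case $I(x)=x^2/(2v)$ for
$$
|x|\le\inf_{w\ne0}\Big(\frac{vw^2}{2v_\kappa|\Psi(w)|}+\frac{|\Psi(w)|}2\Big).
$$
The infimum is positive because $a/\kappa>2$. So at this scale the limit in
\eqref{md} is correct for small $r$ and false for large $r$.
\end{rem}

\section{Proofs of main results}

We may take $x^*=0$. By continuity and (4), $bg(x)=-\ell(x)x$ with
$bK_1\le\ell(x)\le bK_2$. Thus
\begin{equation}\label{rec}
X_k=\Big(1-\frac{\ell(X_{k-1})}k\Big)X_{k-1}+\frac{bU_k}k,\qquad k\ge1 .
\end{equation}
We write
$$
k_0=\lceil4bK_2\rceil,\qquad S_n^*=\max_{k\le n}|U_1+\dots+U_k|,\qquad
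\eps_n=\frac{b_n}{\sqrt n},\qquad B_n=\sqrt n\,b_n .
$$
By \eqref{scale}, $B_n\le B_{n+1}\le2B_n$. Also $\eps_nB_n=b_n^2$. If $a\ge1$,
then $B_n\le m_n=o(n)$ for large $n$.

For $q>0$ let $\beta_{j,k}(q)=\prod_{i=j+1}^k(1-q/i)$. Taking logarithms gives
\begin{equation}\label{beta}
\begin{aligned}
\beta_{j,k}(q)&=(j/k)^qe^{O(1/j)}&&(2q\le j\le k),\\
|\beta_{j,k}(q)|&\le C(j/k)^q&&(1\le j\le k).
\end{aligned}
\end{equation}
We abbreviate $\beta_{j,k}=\beta_{j,k}(a)$. For $0<\kappa<1$ we put
$$
p_k=\beta_{0,k}(\kappa)=\frac{\Gamma(k+1-\kappa)}{\Gamma(1-\kappa)\,k!}
\asymp k^{-\kappa}.
$$

A sequence $(V_n)$ is called \emph{negligible at speed $s_n\to\infty$} if
$s_n^{-1}\log\pp(|V_n|>\eta)\to-\infty$ for every $\eta>0$. The speed is
$b_n^2$ unless another is named. We use three standard facts
\cite[Theorems 2.3.6, 4.2.1 and 4.2.13]{DZ}.
\begin{enumerate}[$(a)$]
\item (G\"artner--Ellis) Let $\Sigma$ be positive definite. If
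$s_n^{-1}\log\ee e^{s_n\langle u,V_n\rangle}\to\langle u,\Sigma u\rangle/2$ for
all $u\in\rr^d$, then $(V_n)$ satisfies the large deviation principle with
speed $s_n$ and rate function $\langle x,\Sigma^{-1}x\rangle/2$.
\item (Contraction) A continuous map $f$ carries a principle with good rate
function $I$ to one with good rate function $\inf\{I(y):f(y)=x\}$.
\item (Exponential equivalence) A principle with a good rate function is
unchanged by adding a sequence that is negligible at its speed.
\end{enumerate}

The first lemma is deterministic. It uses a last crossing time, as does
\cite[Lemma 3.3]{SYM}.

\begin{lem}\label{path}
Let $k_0\le m\le n$ and $\kappa_1=\min(bK_1,1)$.
\begin{enumerate}[$(i)$]
\item Under $(G^-_\kappa)$ with $\kappa<1$, we have
$|X_n|\le C\big(1+n^{-\kappa}\sum_{k\le n}k^{\kappa-1}|U_k|\big)$.
\item Under $(G^-_1)$, we have $|X_n|\le C(1+S_n^*/n)$.
\item In all cases, $|X_n|\le C(m/n)^{\kappa_1}|X_m|+2bS_n^*/m$.
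\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $b|g(x)|\ge q|x|-K$ for all $x$, where $0<q\le1$ and $K\ge0$. For
$k>k_0$ the factor of $X_{k-1}$ in \eqref{rec} is positive. Considering the two
signs of $X_{k-1}$, we get
$$
X_k\le(1-q/k)X_{k-1}^++(K+bU_k)/k .
$$
Iterate this from the last $j\in[m,n]$ with $X_j\le0$, or from $j=m$ if there
is none, and argue in the same way for $-X$. By telescoping,
$\sum_{k\le n}\beta_{k,n}(q)/k\le1/q$. Hence
$$
|X_n|\le\beta_{m,n}(q)|X_m|+\frac Kq
+b\max_{m\le j\le n}\Big|\sum_{k=j+1}^n\frac{\beta_{k,n}(q)}kU_k\Big| .
$$
For $(i)$ and $(ii)$ take $m=k_0$ and note that
$|X_{k_0}|\le C(1+\sum_{k\le k_0}|U_k|)$. Then use \eqref{beta} with
$q=\kappa$, or $\beta_{k,n}(1)/k=1/n$. For $(iii)$ take $q=\kappa_1$ and $K=0$.
The weights $\beta_{k,n}(q)/k$ are nonincreasing in $k$ and at most $1/m$, so
Abel summation bounds each sum by $2S_n^*/m$.
\end{proof}

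\begin{lem}\label{local}
Let $a\ge1$. There are $\eta_0,\eta_1,c,C>0$ such that the following holds for
all $k_0\le m\le n$. Put $Z_k=\sum_{i=m+1}^kbU_i/(i\beta_{m,i})$.
\begin{enumerate}[$(i)$]
\item If $|X_m|+\max_{m\le k\le n}|Z_k|\le\eta\le\eta_0$, then
$$
|X_n/\beta_{m,n}-X_m-Z_n|\le C\eta^2 .
$$
\item If $0<y\le\eta_1$, then on $\{|X_m|\ge y\}$,
$$
\pp\big(|X_n|\le cy(m/n)^a\,\big|\,\FF_m\big)\le Cy^{-2}n^{2a-1}m^{-2a}.
$$
\end{enumerate}
\end{lem}

\begin{proof}
$(i)$ Let $R(x)=bg(x)+ax$, so that $|R(x)|\le bK_3x^2/2$. The variables
$Y_k=X_k/\beta_{m,k}$ satisfy
$$
Y_k=X_m+Z_k+\sum_{i=m+1}^k\frac{R(X_{i-1})}{i\beta_{m,i}} .
$$
If $|Y_i|\le2\eta$ for $m\le i<k$, the last sum is at most
$$
C\eta^2\sum_{i>m}\beta_{m,i-1}/i\le C\eta^2/a
$$
in absolute value. This is at most $\eta$ when $\eta_0$ is small, so
$|Y_k|\le2\eta$. The claim follows by induction.

$(ii)$ Let $\tau=\inf\{k\ge m:|X_k|\le y\}$. If $\tau>n$, then $|X_n|>y$. By
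Chebyshev's inequality, $b|U_k|\le ky/4$ for all $k>m$ outside an event of
conditional probability at most
$$
C/(y^2m)\le Cy^{-2}n^{2a-1}m^{-2a}.
$$
Off this event, \eqref{rec} gives $|X_\tau|\ge y/2$ whenever $\tau\le n$.

On $\{\tau=j\}$ consider the martingale $Z$ defined with $j$ in place of $m$.
By Doob's inequality, the probability given $\FF_j$ that $|Z|$ exceeds $y/8$ by
time $n$ is at most
$$
Cy^{-2}j^{-2a}\sum_{i\le n}i^{2a-2}\le Cy^{-2}n^{2a-1}m^{-2a}.
$$
If neither exceptional event occurs, part $(i)$ with $\eta=2y$ gives
$$
|X_n|\ge\beta_{j,n}\big(y/2-y/8-4Cy^2\big)\ge\beta_{m,n}\,y/4,
$$
provided that $\eta_1$ is small. Now use \eqref{beta}.
\end{proof}

The function $T$ enters through the next lemma. Since $\sigma>0$, we can fix
$s_0\ge1$ with $J(s_0)>0$. Then
\begin{equation}\label{Tlow}
T(s)\ge cs\quad(s\ge s_0),\qquad
T(s)\ge c\,\frac{s\,t^{1/\kappa}}{H(t)}\quad\text{if }H(t)\le s .
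\end{equation}
The second bound follows from $J(s)\ge\int_0^t(u/H(t))^\nu du$ and
$(1+\nu)\kappa=\nu$.

\begin{lem}\label{tail}
Let $0<\kappa<1$, $s\ge s_0$ and $T(s)\le n$. The following bounds hold with
constants independent of $s$ and $n$.
\begin{enumerate}[$(i)$]
\item $\pp\big(\sum_{k\le n}k^{\kappa-1}|U_k|>Cn^\kappa\big)\le Ce^{-s/2}$.
\item For each $\eta>0$, $\pp(S_n^*>\eta n)\le C_\eta e^{-c_\eta s}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $t_s=\inf\{t:H(t)>s\}\in(0,\infty)$. Then $J(s)$ is the integral over
$(0,t_s)$, and $Q(t_s)\le e^{1-s}$ by right continuity. Put
$U_k'=U_k\one\{|U_k|\le t_s\}$ and $U_k''=U_k-U_k'$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{big}
\big|\ee[U_k'|\FF_{k-1}]\big|\le\ee\big[|U_k''|\,\big|\FF_{k-1}\big]
\le Ce^{-s/2}.
\end{equation}
For $\theta>0$ let $\psi(\theta)=\sup_{0\le t<t_s}(\theta t-H(t)/4)^+$. Since
$Q(t)\le Ct^{-2}$, we have $\int_0^\infty Q^{3/4}<\infty$. Therefore
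\begin{equation}\label{mgf}
\ee\big[e^{\theta|U_k'|}\big|\FF_{k-1}\big]
\le1+\theta\int_0^{t_s}e^{\theta t}Q(t)\,dt
\le1+C\theta e^{\psi(\theta)}\le e^{\psi(\theta)+C\theta}.
\end{equation}

$(i)$ If $\theta t>H(t)/4$, then $H(u)\le8\theta u$ for all $u\in[t/2,t]$.
Hence
$$
\psi(\theta)\le2\theta\int_0^{t_s}\one\{H(u)\le8\theta u\}\,du .
$$
Take $\theta=sn^{-\kappa}$ and $\theta_k=\theta k^{\kappa-1}$. From
$\sum_{k\le x}k^{\kappa-1}\le x^\kappa/\kappa$ we get
$\sum_{k\le n}\theta_k\le s/\kappa$ and
\begin{align*}
\sum_{k\le n}\psi(\theta_k)
&\le2\theta\int_0^{t_s}\sum_{k\ge1}k^{\kappa-1}
\one\Big\{k^{1-\kappa}\le\frac{8\theta u}{H(u)}\Big\}du\\
&\le C\theta^{1+\nu}J(s)=Cs\Big(\frac{T(s)}n\Big)^\nu\le Cs .
\end{align*}
Successive conditioning in \eqref{mgf} gives
$\ee\exp(\sum_{k\le n}\theta_k|U_k'|)\le e^{Cs}$. Thus
$\sum_{k\le n}k^{\kappa-1}|U_k'|$ exceeds $(C+1)n^\kappa$ with probability at
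most $e^{-s}$. By \eqref{big} and Markov's inequality,
$\sum_{k\le n}k^{\kappa-1}|U_k''|$ exceeds $n^\kappa$ with probability at most
$Ce^{-s/2}$.

$(ii)$ We have $st/n\le CH(t)$ for all $t<t_s$. For $t<1$ this follows from the
first bound in \eqref{Tlow}, and for $t\ge1$ from the second. Take
$\theta=\delta s/n$ with $\delta$ a small constant. Then $\theta\le C\delta$
and $\psi(2\theta)=0$. We use $e^x\le1+x+|x|(e^{|x|}-1)$ and
$(e^{|x|}-1)^2\le e^{2|x|}-1$. Together with \eqref{big}, \eqref{mgf} and the
Cauchy--Schwarz inequality, these give
$$
\ee\big[e^{\pm\theta U_k'}\big|\FF_{k-1}\big]
\le1+C\theta\big(e^{-s/2}+\theta^{1/2}\big)\le e^{\theta\eta/4}
$$
if $\delta$ is small and $s$ is large, depending on $\eta$. The maximal
inequality for nonnegative supermartingales yields
$$
\pp\Big(\max_{j\le n}\Big|\sum_{k\le j}U_k'\Big|>\frac{\eta n}2\Big)
\le2e^{-\delta\eta s/4}.
$$
Also $\pp(\sum_{k\le n}|U_k''|>\eta n/2)\le Ce^{-s/2}/\eta$ by \eqref{big}.
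Bounded values of $s$ are covered by enlarging $C_\eta$.
\end{proof}

The following lemma is a weighted form of the classical truncation argument of
\cite{Le,EL,Dj}. It plays the role of \cite[Theorem 2.2]{SYM}.

\begin{lem}\label{sums}
Assume \eqref{scale} and $(L)$. Let $(d_{k,n})_{k\le n}$ be a bounded array of
real numbers with $n^{-1}\sum_{k\le n}d_{k,n}^2\to d\ge0$. Then for $x>0$,
$$
\limsup_{n\to\infty}\frac1{b_n^2}\log
\pp\Big(\max_{j\le n}\Big|\sum_{k\le j}d_{k,n}U_k\Big|\ge xB_n\Big)
\le-\frac{x^2}{2\sigma^2d},
$$
where the right side is $-\infty$ if $d=0$. If $d>0$, then
$B_n^{-1}\sum_{k\le n}d_{k,n}U_k$ satisfies the large deviation principle with
speed $b_n^2$ and rate function $x^2/(2\sigma^2d)$.
\end{lem}

\begin{proof}
Fix $A>0$. For large $t\le B_n$, choose $k\le n$ with $B_k\le t\le2B_k$. Then
$\eps_nt\le2b_k^2$, and $(L)$ gives
$t^2Q(t)\le4b_k^2\,kQ(B_k)\le e^{-2Ab_k^2}$. So there is $C_A$ such that
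\begin{equation}\label{Qbound}
Q(t)\le t^{-2}e^{-A\eps_nt}\qquad\text{for }C_A\le t\le B_n .
\end{equation}

Let $\bar U_k=U_k\one\{|U_k|\le B_n\}$, fix $K>0$, and let
$|\theta|\le K\eps_n$. The error terms below have deterministic bounds that are
uniform in $k$ and $\theta$. First,
$$
\big|\theta\,\ee[\bar U_k|\FF_{k-1}]\big|\le K\sigma^2\eps_n/B_n=o(\eps_n^2),
\qquad\ee[\bar U_k^2|\FF_{k-1}]=\sigma^2+o(1).
$$
Next consider the conditional expectation of
$|e^{\theta\bar U_k}-1-\theta\bar U_k-\theta^2\bar U_k^2/2|$. The event
$\{\eps_n|U_k|\le1\}$ contributes at most
$$
C_K\,\eps_n^2\,\ee\big[\zeta^2\min(1,\eps_n\zeta)\big]=o(\eps_n^2).
$$
By \eqref{Qbound}, for large $n$ its complement contributes at most
$$
\sum_{1\le j\le b_n^2}e^{K(j+1)}Q(j/\eps_n)
\le\eps_n^2\sum_{j\ge1}e^{K(j+1)-Aj}.
$$
As $A$ is arbitrary, this contribution is also $o(\eps_n^2)$. Therefore
$$
\log\ee\big[e^{\theta\bar U_k}\big|\FF_{k-1}\big]
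=\sigma^2\theta^2/2+o(\eps_n^2).
$$

Take $\theta=u\eps_nd_{k,n}$ with $u\in\rr$. The sum of these logarithms over
$k\le n$ is $b_n^2(u^2\sigma^2d/2+o(1))$, and all their partial sums have an
upper bound of this form. For the variables $\bar U_k$, the first assertion now
follows from the supermartingale maximal inequality by optimizing in $u$. The
second follows from fact $(a)$. Finally, $\bar U_k=U_k$ for all $k\le n$
outside an event of probability at most $nQ(B_n)$, which can be ignored by
$(L)$.
\end{proof}

For $a\ge1$ put
$$
M_n=\sum_{k=1}^n\frac{b\beta_{k,n}}kU_k .
$$
Then $M_n/\eps_n=B_n^{-1}\sum_kd_{k,n}U_k$ with $d_{k,n}=bn\beta_{k,n}/k$. By
\eqref{beta}, this array is bounded and $d=b^2/(2a-1)$, so that $\sigma^2d=v$.

\begin{lem}\label{reduce}
Assume $a\ge1$, \eqref{scale} and $(L)$. Let $A,\eta>0$. For every sufficiently
large constant $D$, with $m=\lceil Dm_n\rceil$,
$$
\limsup_{n\to\infty}\frac1{b_n^2}\log\pp\Big(|D^aX_m|\le A,\
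\Big|\frac{X_n-M_n}{\eps_n}-D^aX_m\Big|>\eta\Big)\le-\frac{A^2}{2v}.
$$
\end{lem}

\begin{proof}
By \eqref{beta}, $\beta_{m,n}/\eps_n\to D^a$. In the notation of Lemma
\ref{local},
$$
\beta_{m,n}Z_k=\sum_{i=m+1}^k\frac{b\beta_{i,n}}iU_i .
$$
Since $m=o(n)$, Lemma \ref{sums} with $d=0$ shows that
$(M_n-\beta_{m,n}Z_n)/\eps_n$ is negligible. The same lemma shows that
$\max_k|Z_k|\le2AD^{-a}$ outside an event of probability at most
$\exp(-b_n^2(A^2/(2v)+o(1)))$. When this bound holds and $|D^aX_m|\le A$, Lemma
\ref{local}$(i)$ applies with $3AD^{-a}$ in place of $\eta$. It gives
$$
\Big|\frac{X_n-\beta_{m,n}Z_n}{\eps_n}-D^aX_m\Big|\le CA^2D^{-a}+o(1).
$$
The right side is less than $\eta/2$ if first $D$ and then $n$ is large.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
$(i)$ Let $0<\delta<1/2$, $T(s)\le\delta n$ and $m=\lceil\delta n\rceil$. We may
assume that $s$ is large. Then $k_0\le m\le2\delta n$ by \eqref{Tlow}. By
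Lemmas \ref{path}$(i)$ and \ref{tail}$(i)$, we have $|X_m|\le C_1$ outside an
event of probability $Ce^{-s/2}$, where $C_1$ does not depend on $\delta$. If
in addition $S_n^*\le\eta n$, Lemma \ref{path}$(iii)$ gives
$$
|X_n|\le C\delta^{\kappa_1}+2b\eta/\delta .
$$
Choose $\delta$ and then $\eta$ so that this is less than $\eps$, and apply
Lemma \ref{tail}$(ii)$.

$(ii)$ {\bf Step 1: choice of the first errors.} Fix $t_0\ge1$ with
$$
bt_0\ge2K_0+2|x_0+bg(x_0)| .
$$
For $j\ge0$ put $t_j=2^jt_0$, $H_j=H(t_j)$ and $\omega_j=t_j(t_j/H_j)^\nu$.
Then
$$
J(s)\le t_0^{1+\nu}+2^\nu\sum_{j:\,H_j\le s}\omega_j .
$$
The hypothesis $T(s)\ge Cn\ge Cs$ gives $J(s)\ge2t_0^{1+\nu}$ if $C$ is large.
For each $j$, one of $\pp(U_1>t_j)$ and $\pp(U_1<-t_j)$ is at least
$Q(t_j)/2\ge e^{-H_j}$. Reflecting the process if necessary, we may therefore
assume that the finite set
$$
\mathcal I=\{j:\ H_j\le s,\ \pp(U_1>t_j)\ge e^{-H_j}\}
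$$
satisfies $\Omega:=\sum_{j\in\mathcal I}\omega_j\ge2^{-\nu-2}J(s)$.

For $j\in\mathcal I$ define
$$
n_j=\frac{s\,\omega_j}{\Omega H_j},\qquad N_j=\max(1,\lfloor n_j\rfloor).
$$
Then $N:=\max_jN_j\le s\le n$. For $k\le N$ let
$j(k)=\max\{j\in\mathcal I:N_j\ge k\}$, and consider the event
$$
F=\{U_k>t_{j(k)}\text{ for all }k\le N\}.
$$
Treating $k=1$ separately, we find
$$
-\log\pp(F)\le\sum_{k\le N}H_{j(k)}
\le s+\sum_{j\in\mathcal I}(N_j-1)H_j\le2s .
$$
The levels are dyadic, so
$t_{j(k)}\ge\frac12\sum_{j\in\mathcal I}t_j\one\{N_j\ge k\}$. Moreover
$N_j\ge n_j/2$ and $t_j(\omega_j/H_j)^\kappa=\omega_j$. Hence on $F$,
\begin{equation}\label{gain}
\sum_{k\le N}k^{\kappa-1}U_k\ge\frac12\sum_{j\in\mathcal I}t_jN_j^\kappa
\ge\frac14s^\kappa\Omega^{1-\kappa}\ge cT(s)^\kappa .
\end{equation}

{\bf Step 2: the return to the stable point.} By $(G^+_\kappa)$,
\begin{equation}\label{lowrec}
\frac{X_k}{p_k}\ge\frac{X_{k-1}}{p_{k-1}}+\frac{bU_k-K_0}{kp_k}
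\qquad\text{if }X_{k-1}\ge0 .
\end{equation}
On $F$, the choice of $t_0$ gives $X_1\ge bU_1/2$ and $bU_k-K_0\ge bU_k/2$ for
$k\le N$. So \eqref{gain} and \eqref{lowrec} imply $X_N/p_N\ge c_1T(s)^\kappa$.

By Markov's inequality, there is $C_1$ such that the event
$$
F'=\Big\{\sum_{N<k\le n}\frac{b|U_k|+K_0}{kp_k}\le C_1n^\kappa\Big\}
$$
has probability at least $1/2$. It is independent of $F$. If $T(s)/n$ is large
enough, induction in \eqref{lowrec} shows that on $F\cap F'$,
$$
X_k/p_k\ge c_1T(s)^\kappa-C_1n^\kappa>0,\qquad N\le k\le n .
$$
Since $p_n\asymp n^{-\kappa}$, this gives $X_n\ge\eps$ when $T(s)\ge Cn$ with
$C$ large. Finally, $\pp(F\cap F')\ge\frac12e^{-2s}$.

$(iii)$ If the integral is finite, then $T(s)\le Cs$, and we apply $(i)$ with
$s$ proportional to $n$. If it is infinite, then $T(\delta n)/n\to\infty$ for
every $\delta\in(0,1)$. Part $(ii)$ then gives
$\pp(|X_n|\ge\eps)\ge\frac12e^{-2\delta n}$ for all large $n$.
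\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
{\bf Step 1: sufficiency.} Fix $D\ge1$ and $0<\delta<1$, and put
$m=\lceil Dm_n\rceil$ and $m'=\lceil\delta m_n\rceil$. Since $m=o(n)$ and
$m_n\ge B_n$, Lemma \ref{sums} with $d_{k,n}=\one\{k\le m\}$ shows that
\begin{equation}\label{Sneg}
S_m^*/m_n\quad\text{is negligible.}
\end{equation}
There is $C_1$, independent of $\delta$, such that
$$
b_n^{-2}\log\pp(|X_{m'}|>C_1)\to-\infty .
$$
Under $(G^-_1)$ this follows from Lemma \ref{path}$(ii)$ and \eqref{Sneg}.
Under $(G^-_\kappa)$ and $(E_\kappa)$ it follows from Lemmas \ref{path}$(i)$
and \ref{tail}$(i)$ at time $m'$, with $s=Ab_n^2$ and $A$ arbitrary.

On $\{|X_{m'}|\le C_1\}$, Lemma \ref{path}$(iii)$ gives
$|X_m|\le C\delta^{\kappa_1}+2bS_m^*/m'$ for large $n$. As $\delta$ is
arbitrary, $X_m$ is negligible for every $D$. Letting $A\to\infty$ in Lemma
\ref{reduce}, we conclude that $(X_n-M_n)/\eps_n$ is negligible. Part $(i)$ now
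follows from Lemma \ref{sums} and fact $(c)$.

{\bf Step 2: necessity of $(L)$.} Assume \eqref{md} in the independent case.
Fix $x\ge1$ and put $y=bx\eps_n/2$. For $k>k_0$, \eqref{rec} gives
$b|U_k|/k\le|X_k|+|X_{k-1}|$. So if $|U_k|>xB_n$ for some $k\in(n/2,n]$, then
$|X_j|\ge y$ for some $j\in[\lfloor n/2\rfloor,n]$. Apply Lemma
\ref{local}$(ii)$ at the first such $j$. The bound in that lemma is
$O(b_n^{-2})$, and $nQ(xB_n)\to0$. Hence, for large $n$,
$$
\pp(|X_n|>cx\eps_n)\ge\tfrac12\big(1-(1-Q(xB_n))^{n/2}\big)
\ge\tfrac18\,nQ(xB_n).
$$
By \eqref{md}, there is $c_1>0$, independent of $x$, such that
\begin{equation}\label{Lx}
nQ(xB_n)\le e^{-c_1x^2b_n^2}\qquad\text{for all large }n .
\end{equation}

Given $n$, let $k$ be the largest integer with $xB_k\le B_n$. Then $k\le n$,
$B_n\le2xB_k$, and $k\to\infty$ with $n$. By \eqref{scale},
$$
b_k^2=\eps_kB_k\ge\frac{b_n^2}{2x},\qquad
\frac nk\le\frac{B_n^2}{B_k^2}\le4x^2 .
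$$
Applying \eqref{Lx} at $k$, we obtain $nQ(B_n)\le4x^2e^{-c_1xb_n^2/2}$ for
large $n$. Since $x$ is arbitrary, $(L)$ holds.

{\bf Step 3: necessity of $(E_\kappa)$.} Assume also $(G^+_\kappa)$ with
$\kappa<1$. Suppose that $T(Ab_n^2)\ge\eta m_n$ along a subsequence, for some
$A\ge1$ and $\eta>0$. Let $C_1$ be the constant of Theorem \ref{thm1}$(ii)$ for
$\eps=\eta_1$, and let $K=\max(1,2C_1/\eta)$. For $D\ge1$ put
$$
m=\lceil Dm_n\rceil,\qquad s=KDAb_n^2 .
$$
Since $T(s)/s$ is nondecreasing, $T(s)\ge KD\eta m_n\ge C_1m$ for large $n$ in
the subsequence. Also $s\le m$ eventually, because $b_n^2/m_n\le\eps_n$.
Theorem \ref{thm1}$(ii)$ gives $\pp(|X_m|\ge\eta_1)\ge\frac12e^{-2s}$.

Now $n^{2a-1}m^{-2a}\le b_n^{-2}$ and $(m/n)^a\ge D^a\eps_n$. Lemma
\ref{local}$(ii)$ with $y=\eta_1$ therefore yields
$$
\pp(|X_n|>cD^a\eps_n)\ge\tfrac14\exp(-2KDAb_n^2)
$$
for large $n$ in the subsequence, with $c$ independent of $D$. Comparison with
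\eqref{md} gives $c^2D^{2a}/(2v)\le2KAD$. This is false for large $D$, so
$(E_\kappa)$ holds.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor}}]
Every $g\in\mathcal G$ satisfies $(G^-_\kappa)$. The function
$$
g(x)=-K_1x-(a/b-K_1)\tanh x
$$
belongs to $\mathcal G$, and for it $bg(x)+\kappa x$ is bounded. Thus $(i)$
follows from Theorem \ref{thm2}.

Suppose that the moment condition in $(ii)$ holds, and let
$1<\alpha<1/\kappa$. Then $H(t)\ge ct^\alpha$, so $(L)$ holds and
$T(s)\le Cs^{1/\rho}$ with $\rho=\alpha\kappa$. Hence $(E_\kappa)$ holds for
$b_n=n^\vartheta$ whenever $\vartheta<\rho(2a-1)/(4a-2\rho)$. This bound tends
to $1/2$ as $\alpha\uparrow1/\kappa$.

Conversely, suppose that $(E_\kappa)$ holds for every $\vartheta<1/2$. Then
$T(n^{2\vartheta})\le n$ for large $n$, so $T(s)\le s^{1+o(1)}$ as
$s\to\infty$. We may assume that $U_1$ is unbounded. Taking $s=H(t)$ in
\eqref{Tlow} gives $ct^{1/\kappa}\le H(t)^{1+o(1)}$ as $t\to\infty$, and the
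moment condition follows.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
Condition $(L)$ holds for Gaussian errors. In this proof, negligibility refers
to the speed $s_n=m_n^{2\kappa}$. Since $s_n=O(b_n^2)$, a sequence that is
negligible at speed $b_n^2$ is also negligible at speed $s_n$. Put
$$
W_j=b\sum_{k=1}^j\frac{\Gamma(k)}{\Gamma(k+1-\kappa)}U_k,\qquad
w_n=\frac{W_\infty}{m_n^\kappa},\qquad z_n=\frac{\sqrt n\,M_n}{m_n^\kappa}.
$$
The vector $(W_\infty,\sqrt nM_n)$ is centered Gaussian. Its variances are
$v_\kappa$ and $v+o(1)$, and its covariance is $O(n^{\kappa-1/2})=o(1)$. By
facts $(a)$ and $(b)$, $\Psi(w_n)+\lambda z_n$ satisfies the stated principle.
Moreover $M_n/\eps_n=(\lambda+o(1))z_n$. By fact $(c)$, it remains to show that
\begin{equation}\label{goal}
\frac{X_n-M_n}{\eps_n}-\Psi(w_n)\quad\text{is negligible.}
\end{equation}

Fix $A\ge1$ and $0<\eta<1$. For a large constant $D$, put
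$m'=\lceil m_n/D\rceil$ and $m=\lceil Dm_n\rceil$. We work on
$\{|w_n|\le A\}$, whose complement has probability at most
$2\exp(-A^2s_n/(2v_\kappa))$. We also discard events whose probabilities
$\pi_n$ satisfy $s_n^{-1}\log\pi_n\to-\infty$.

{\bf Step 1: up to time $m'$.} Since $|bg(x)+\kappa x|\le K_0$, iteration of
\eqref{sa} gives
$$
\Big|X_{m'}-p_{m'}x_0-\frac{\Gamma(m'+1-\kappa)}{m'!}W_{m'}\Big|
\le\frac{K_0}\kappa .
$$
The variance of $W_\infty-W_{m'}$ tends to $0$, so
$(W_\infty-W_{m'})/m_n^\kappa$ is negligible. We may thus assume that
\begin{equation}\label{start}
|X_{m'}-D^\kappa w_n|\le K_0/\kappa+1 .
\end{equation}

{\bf Step 2: from $m'$ to $m$.} Let $\varphi_t$ be the flow of $\dot y=bg(y)$.
Put $e_k=\sum_{i=m'+1}^kbU_i/i$. By Abel summation, $|e_k|\le2bS_m^*/m'$ for
$m'\le k\le m$, and this bound is negligible by \eqref{Sneg}, which uses only
$(L)$. The variables $y_k=X_k-e_k$ satisfy
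$$
y_k=y_{k-1}+\frac bk\,g(y_{k-1}+e_{k-1}).
$$
This is a perturbed Euler scheme for $\varphi$. Its steps are at most $1/m'$,
and its total time tends to $2\log D$. For fixed $A$ and $D$ the starting point
is bounded by \eqref{start}. Also $|\varphi_t(x)|\le|x|$ for $t\ge0$, and $g$
is locally Lipschitz. By the discrete Gronwall inequality, when $n$ is large
and $\max_k|e_k|$ is small,
$$
|X_m-\varphi_{2\log D}(X_{m'})|\le C_{A,D}\Big(\max_k|e_k|+\frac1{m'}\Big).
$$
We may therefore assume that
\begin{equation}\label{euler}
D^a\,|X_m-\varphi_{2\log D}(X_{m'})|\le\eta/2 .
\end{equation}

The function $\Phi$ is an increasing homeomorphism of $\rr$, and it satisfies
$bg\,\Phi'=-a\Phi$. Hence
$$
\varphi_{2\log D}(x)=\Phi^{-1}\big(D^{-2a}\Phi(x)\big).
$$
At infinity, $\Phi(x)=\Psi(x)+o(|x|^{a/\kappa})$. So
$D^{-a}\Phi(D^\kappa w+u)\to\Psi(w)$ as $D\to\infty$, uniformly for $|w|\le A$
and $|u|\le K_0/\kappa+1$. Since $\Phi^{-1}(y)\sim y$ as $y\to0$, it follows
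that
$$
D^a\varphi_{2\log D}(D^\kappa w+u)\to\Psi(w)
$$
uniformly on the same set. For large $D$, \eqref{start} and \eqref{euler} now
give $|D^aX_m-\Psi(w_n)|\le\eta$.

{\bf Step 3: from $m$ to $n$.} Apply Lemma \ref{reduce} with
$A+\max_{|w|\le A}|\Psi(w)|$ in place of $A$. Together with the first two
steps, it yields
$$
\limsup_{n\to\infty}\frac1{s_n}\log
\pp\Big(\Big|\frac{X_n-M_n}{\eps_n}-\Psi(w_n)\Big|>2\eta\Big)\le-cA^2,
$$
with $c$ independent of $A$. Letting $A\to\infty$ proves \eqref{goal}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMZ} S. Agrawal, S. T. Maguluri and M. Zubeldia, Concentration of
general stochastic approximation under heavy-tailed Markovian noise,
arXiv:2605.20999 (2026).

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and
Applications}, 2nd ed., Springer, New York, 1998.

\bibitem{Dj} H. Djellout, Moderate deviations for martingale differences and
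applications to $\phi$-mixing sequences, \emph{Stoch. Stoch. Rep.} 73 (2002).

\bibitem{EL} P. Eichelsbacher and M. L\"owe, Moderate deviations for i.i.d.\
random variables, \emph{ESAIM Probab. Stat.} 7 (2003), 209--218.

\bibitem{FM} N. Frikha and S. Menozzi, Concentration bounds for stochastic
approximations, \emph{Electron. Commun. Probab.} 17 (2012); arXiv:1204.3730.

\bibitem{GK} E. D. Gluskin and S. Kwapie\'n, Tail and moment estimates for sums
of independent random variables with logarithmically concave tails,
\emph{Studia Math.} 114 (1995), 303--309.

\bibitem{HLNW} H. Hult, A. Lindhe, P. Nyquist and G.-J. Wu, A weak convergence
approach to large deviations for stochastic approximations, arXiv:2502.02529
(2025).

\bibitem{La} R. Lata{\l}a, Estimation of moments of sums of independent real
random variables, \emph{Ann. Probab.} 25 (1997), 1502--1513.

\bibitem{Le} M. Ledoux, Sur les d\'eviations mod\'er\'ees des sommes de
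variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi,
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 28 (1992), 267--280.

\bibitem{MD} Y. Miao and M. Dong, Asymptotic behavior for the Robbins--Monro
process, \emph{J. Appl. Probab.} 55 (2018), 559--570.

\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method,
\emph{Ann. Math. Statist.} 22 (1951), 400--407.

\bibitem{Sa} J. Sacks, Asymptotic distribution of stochastic approximation
procedures, \emph{Ann. Math. Statist.} 29 (1958), 373--405.

\bibitem{SYM} J. Shi, Q. Yin and Y. Miao, Moderate deviation principle for a
stochastic approximation process, arXiv preprint, May 2026.

\bibitem{W} M. Woodroofe, Normal approximation and large deviations for the
Robbins--Monro process, \emph{Z. Wahrsch. Verw. Gebiete} 21 (1972), 329--338.

\end{thebibliography}

\end{document}
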